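\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Htwo}{\mathbb H^2}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Exact Rates of Tikhonov Regularization for Mean-Variance Portfolio Selection with Bessel-Type Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Li proved that Tikhonov-regularized mean-variance portfolios $u^\eps$ converge strongly even when the volatility degenerates, provided that a square-integrable optimizer exists. We determine how far this result can be improved in a family of unconstrained one-asset markets with bounded coefficients and zero interest rate. Near zero the volatility is comparable to a Bessel process $R$, and the market price of risk is $\kappa/R$. The family contains the Heston model with constant excess return and capped volatility, for every correlation.

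The value is finite exactly when an explicit polynomial of degree at most two has a positive zero. That polynomial then defines an exponent $\alpha\ge0$, and an optimizer $u^\dagger$ exists if and only if $\alpha>1$. For $0<\alpha<1$ the value converges at the exact order $\eps^\alpha$, while $\|u^\eps\|$ diverges like $\eps^{(\alpha-1)/2}$. The error $\|u^\eps-u^\dagger\|$ has exact order $\eps^{(\alpha-1)/2}$ for $1<\alpha<3$ and $\eps$ for $\alpha>3$. We also find the exact logarithmic corrections at $\alpha=1$ and $\alpha=3$, and show that no fixed number of Tikhonov iterations beats the order $\eps^{(\alpha-1)/2}$. Every convergence exponent in $(0,1]$ occurs in capped Heston models that satisfy the Feller condition.
\end{abstract}

\tableofcontents
\medskip

\noindent\textbf{AMS subject classifications:} 93E20, 91G10, 60H30, 47A52.

\noindent\textbf{Keywords:} Mean-variance portfolio selection; Tikhonov regularization; degenerate volatility; Heston model; lower bounds.

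\section{Introduction}

The linear--quadratic (LQ) theory of continuous-time mean-variance portfolio selection was built on a uniform lower bound for the volatility \cite{ZL00,LZ02,HZ05}. Standard stochastic volatility models do not have such a bound. In the model of Heston \cite{He93} the variance comes arbitrarily close to zero while the excess return stays constant. The investor then wants very large positions, and it is unclear whether the optimal dollar position is square integrable.

Zhang and Li \cite{ZhangLi} recently dispensed with non-degeneracy. They add the penalty $\frac\eps2\|u\|^2_{\Htwo}$ to the objective and prove, for bounded random coefficients, that the regularized portfolios converge strongly to the optimizer of least norm. For an unbounded control set they assume that an optimizer exists. They verify this under a closed-range condition, and show by an example with $\sigma_t=t$ that it can fail \cite[Section 4.2]{ZhangLi}. Their theorem leaves two questions open. If the volatility approaches zero at random times, when does an optimizer exist? How fast does the method converge when it does, and how does it fail when it does not?

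The general results that we know of do not answer these questions. Sun, Li and Yong \cite{SLY16} characterized solvability of stochastic LQ problems with deterministic coefficients through boundedness of the regularized controls. For random coefficients, Zhang, Yang and Meng \cite[Proposition 5.2]{ZYM} showed that the regularized controls converge if the value is attained and diverge in norm otherwise. Both results are qualitative. Nutz and Voss \cite{NV} obtained sharp rates for a different vanishing penalty, on the trading speed, in tracking and execution problems. Abstract regularization theory translates a rate into a condition on the spectral measure of the solution \cite{EHN96,Ne97}, but does not say what that measure is in a given market.

We answer both questions for the following markets. A Bessel process $R$ of dimension $n>0$ has correlation $\varrho\in[-1,1]$ with the asset. The volatility is comparable to $R\wedge1$, and the market price of risk is $\kappa/R$ with $\kappa\ne0$. Put
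\begin{equation}\label{F}
F(\pi)=(\kappa+\varrho\pi)^2-\tfrac12\pi(\pi+n-2).
\end{equation}
If $F$ has a positive zero, let $p$ be the smallest one, and set
\begin{equation}\label{alpha}
\mu=-2F'(p)=\sqrt{(n-2)^2-8\varrho\kappa(n-2)+8\kappa^2},
\qquad \boxed{\alpha=\frac{\mu}{p+2}}.
\end{equation}
Explicitly, $p=4\kappa^2/(\mu+n-2-4\varrho\kappa)$. There are four results.

\begin{itemize}
\item First, the value is finite if and only if $F$ has a positive zero. It is then attained in $\Htwo$ if and only if $\alpha>1$ (Theorems \ref{thm:finite}, \ref{thm:low} and \ref{thm:high}). The closed-range condition of \cite{ZhangLi} fails in all the finite-value cases.

\item Second, for $0<\alpha<1$ the regularized value converges at the exact order $\eps^\alpha$, and $\|u^\eps\|\asymp\eps^{(\alpha-1)/2}$. For $\alpha=1$ the two orders are $\eps\log(1/\eps)$ and $\sqrt{\log(1/\eps)}$.

\item Third, when the optimizer $u^\dagger$ exists,
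\begin{equation}\label{rates}
\|u^\eps-u^\dagger\|\asymp
\begin{cases}
\eps^{(\alpha-1)/2},&1<\alpha<3,\\
\eps\sqrt{\log(1/\eps)},&\alpha=3,\\
\eps,&\alpha>3.
\end{cases}
\end{equation}

\item Finally, for every $\alpha>1$, iterating the regularization a fixed number of times leaves an error of order at least $\eps^{(\alpha-1)/2}$.
\end{itemize}

The scope should be kept in mind. We treat the pre-commitment problem with zero interest rate and no portfolio constraints, for one risky asset or redundant copies of it. The coefficients are bounded, as in \cite{ZhangLi}, so the Heston volatility is capped at an arbitrary level. We identify orders of magnitude and not leading constants. In the boundary case $\alpha=0$ we prove non-attainment and a logarithmic lower bound, but no matching upper bound.

Our treatment of the \emph{unregularized} problem uses known tools. These are the quadratic embedding of Zhou and Li \cite{ZL00}, the opportunity process of \v Cern\'y and Kallsen \cite{CK07}, the change of num\'eraire of Gouri\'eroux, Laurent and Pham \cite{GLP98}, and the power transformation of Zariphopoulou \cite{Za01} and Hobson \cite{Ho04}. The Heston model with excess return proportional to the variance was solved in \cite{CK08}. The work closest to our model is that of Boguslavskaya and Muravey \cite{BM}. They treat constant excess return under the Feller condition, for power and exponential utility, using the similarity variable and the confluent hypergeometric functions that also appear below. The loss of finiteness in Theorem \ref{thm:finite} is analogous to blow-up for inverse-square potentials \cite{BG84}.

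The new part is the two-sided analysis of the \emph{regularized} problem, for which we have no explicit solution. The exponent can be understood as follows. When $R=\delta$, the opportunity process has size $\delta^p$, so a unit position incurs risk at rate $\delta^{p+2}$. The penalty takes over once $\delta^{p+2}$ falls to $\eps$. Under the measure weighted by the optimal strategy, this level is reached with probability of order $\delta^\mu=\eps^\alpha$. The upper bounds come from a supersolution of the regularized Riccati equation and from an approximate source condition, in the sense of \cite{Hof06}, constructed by stopping. The lower bounds come from showing that strategies with well-separated penalties cannot cancel each other once the volatility is low.

\paragraph{Heston example.}
Let $dV_t=k(\bar v-V_t)\,dt+\xi\sqrt{V_t}\,d\beta_t$, let the excess return be $b\ne0$, and cap the volatility as in Section \ref{sec:heston}. With zero correlation, a square-integrable optimal portfolio exists if and only if
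\[
k\bar v+b^2>\xi^2 .
\]
The Feller condition $2k\bar v\ge\xi^2$ is thus neither necessary nor sufficient. A larger excess return helps, although it increases the myopic position $b/V_t$. For a correlated example take $k=2$, $\bar v=0.04$, $b=0.08$ and $\varrho=-0.7$. The convergence exponent is $1$ for $\xi=0.2$ and about $0.2$ for $\xi=0.3$. For $\xi=0.35$ there is no optimizer.

\medskip
Section 2 formulates the problem. Section 3 introduces the market, decides when the value is finite, and constructs the change of measure. Section 4 proves the existence criterion and the rates. Section 5 treats the Heston model and a market with analytic coefficients, and Section 6 concludes. The appendix proves three auxiliary lemmas.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}

Fix $T>0$, and let $(\mathcal F_t)$ be the augmented filtration of a finite-dimensional Brownian motion.
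\begin{itemize}
\item $\Htwo$ is the Hilbert space of real predictable processes with $\|v\|^2=\E\int_0^Tv_t^2\,dt<\infty$.
\item For a stopping time $\tau\le T$ we write $\E_\tau=\E[\,\cdot\,|\mathcal F_\tau]$ and $\|v\|_\tau^2=\E_\tau\int_\tau^Tv_t^2\,dt$.
\item Positive constants $c,C$ may depend on the market, on $T$ and on the risk aversion. They never depend on $\eps$, $\delta$, controls or stopping times. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. The parameters $\eps,\delta>0$ are always taken sufficiently small.
\end{itemize}

\subsection{The regularized problem}

The interest rate is zero. The risky asset has bounded predictable excess return $B$ and volatility $\sigma$, and is driven by a Brownian motion $W$. Put
\[
dG_t=B_t\,dt+\sigma_t\,dW_t,\qquad \LL u=\int_0^Tu_t\,dG_t .
\]
The operator $\LL:\Htwo\to L^2(\mathcal F_T)$ is bounded, and the dollar position $u$ produces the terminal wealth $x_0+\LL u$. For $\lambda>0$ and $\eps\ge0$ let
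\[
J_\eps(u)=\frac\lambda2\operatorname{Var}(\LL u)-x_0-\E[\LL u]+\frac\eps2\|u\|^2,
\qquad J_\eps^*=\inf_{u\in\Htwo}J_\eps(u).
\]
For $\eps>0$ there is a unique minimizer $u^\eps$. Rescaling $u$ and $\eps$ by constants, we assume from now on that $\lambda=1$ and $x_0=0$.

We call $X_t=X_0-\int_0^tv\,dG$, with $X_0\in\mathbb R$ and $v\in\Htwo$, a \emph{shortfall process} with control $v$. Define
\[
Q(\eps)=\inf_{v\in\Htwo}\big\{\E(1-\LL v)^2+\eps\|v\|^2\big\}\in[0,1].
\]
For $\eps>0$ the minimizer is $v^\eps=(\LL^*\LL+\eps)^{-1}\LL^*1$, and we put $\chi^\eps_t=1-\int_0^tv^\eps\,dG$.

\begin{lemma}\label{lem:reduction}
For $\eps\ge0$ we have $J_\eps^*=\frac12-\frac1{2Q(\eps)}$, read as $-\infty$ if $Q(\eps)=0$. If $Q(\eps)>0$, the minimizers of $J_\eps$ are the processes $v/Q(\eps)$, where $v$ attains $Q(\eps)$.
\end{lemma}

\begin{proof}
We have $J_\eps(u)=\min_{\gamma\in\mathbb R}\{\frac12[\E(\gamma-\LL u)^2+\eps\|u\|^2]-\gamma+\frac12\}$, with the minimum at $\gamma=1+\E[\LL u]$. The infimum of the square bracket over $u$ is $\gamma^2Q(\eps)$. It remains to minimize over $\gamma$.
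\end{proof}

\section{Market, opportunity process, and change of measure}

The following assumption is in force in Sections 3 and 4 and in the appendix.
\begin{enumerate}
\item[\textbf{(A1)}] $W$ and $\beta$ are $(\mathcal F_t)$-Brownian motions with $d\langle W,\beta\rangle=\varrho\,dt$, where $\varrho\in[-1,1]$ is constant. The process $R\ge0$ satisfies
\[
d(R_t^2)=n\,dt+2R_t\,d\beta_t,\qquad R_0>0,\quad n>0 .
\]
The volatility is any predictable process with $c(R_t\wedge1)\le\sigma_t\le C(R_t\wedge1)$. For a constant $\kappa\neq0$, the excess return is $B_t=\kappa\sigma_t/R_t$ on $\{R_t>0\}$ and zero elsewhere.
\end{enumerate}
Thus $B$ and $\sigma$ are bounded. The process $R$ can reach zero when $n<2$, but $\PP(R_t=0)=0$ for each $t$. For $\delta\ge0$ let $\tau_\delta=\inf\{t:R_t\le\delta\}$. We write
\[
\eta=1-2\varrho^2,\qquad \ell=T-t,\qquad y=\frac{x^2}{2\ell},\qquad
\DD=\partial_t+\tfrac12\partial_x^2+\frac{n-1}{2x}\partial_x ,
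\]
where $x$ is the value of $R$. Functions of $(t,x)$ are regarded as processes by evaluation at $(t,R_t)$.

When $F$ has a positive zero, $p,\mu,\alpha$ are given by \eqref{alpha}, and $q=p+2$. Since $F(0)=\kappa^2$ and $F''=-\eta$, we then have $F\ge0$ on $[0,p]$ and
\begin{gather}
F(\pi)=-\tfrac\mu2(\pi-p)-\tfrac\eta2(\pi-p)^2,\qquad \kappa^2+\tfrac\eta2p^2=\tfrac12p\mu,\label{Fid1}\\
F(r\pi)-rF(\pi)=(1-r)\big(\kappa^2+\tfrac\eta2r\pi^2\big).\label{Fid2}
\end{gather}

\subsection{The opportunity process and finiteness of the value}

Let $\Gamma(t,x)>0$ be of class $C^{1,2}$, and let $X$ be a shortfall process with control $v$. By It\^o's formula, the drift of $\Gamma X^2$ is
\begin{equation}\label{ito}
\Gamma(\sigma v-a_\Gamma X)^2+X^2(\DD\Gamma-a_\Gamma^2\Gamma),
\qquad a_\Gamma=\frac\kappa x+\varrho\frac{\Gamma_x}\Gamma .
\end{equation}
This holds while $R>0$. If $\Gamma$ does not depend on $x$ near $x=0$, it holds through the zeros of $R$ as well, because $\Gamma$ is then a $C^{1,2}$ function of $(t,x^2)$.

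For a profile $\pi(\cdot)$ define $\Gamma[\pi](t,x)=\exp\big(-\int_y^\infty\frac{\pi(s)}{2s}\,ds\big)$. Differentiation gives, for $\Gamma=\Gamma[\pi]$,
\begin{equation}\label{selfsim}
\frac{x\Gamma_x}{\Gamma}=\pi(y),\qquad
\DD\Gamma-a_\Gamma^2\Gamma=\frac{\Gamma}{x^2}\big[y(\pi'+\pi)-F(\pi)\big].
\end{equation}

\begin{lemma}\label{lem:profile}
If $F$ has a positive zero, then $y(\pi'+\pi)=F(\pi)$ has a smooth solution on $(0,\infty)$ with $pe^{-y}\le\pi(y)\le\min(p,C/y)$.
\end{lemma}

The proof is in the appendix. From now on $\pi$ denotes this solution, and
\[
A=\Gamma[\pi],\qquad a=a_A=\frac{\kappa+\varrho\pi}{x},\qquad A_0=A(0,R_0)>0 .
\]
We put $A(T,x)=1$, and $A(t,0)=0$ for $t<T$. By \eqref{selfsim} and Lemma \ref{lem:profile},
\begin{equation}\label{Asize}
\DD A=a^2A,\qquad |a|\lesssim\frac1x,\qquad A\le1,\qquad A\asymp\Big(\frac{x^2}{x^2+\ell}\Big)^{p/2}.
\end{equation}

\begin{lemma}\label{lem:lower}
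Suppose that $F$ has a positive zero. Every shortfall process $X$ and every stopping time $\tau\le T$ satisfy $A_\tau X_\tau^2\le\E_\tau X_T^2$. In particular, $\ker\LL=\{0\}$.
\end{lemma}

\begin{proof}
Let $\tau^j=\inf\{t\ge\tau:R_t\le1/j\}\wedge T$. By \eqref{ito}, $AX^2$ is a local submartingale on $[\tau,\tau^j]$. It is dominated by $\sup_tX_t^2\in L^1$, so $A_\tau X_\tau^2\le\E_\tau[A_{\tau^j}X_{\tau^j}^2]$. As $j\to\infty$, the integrand tends to $X_T^2$ if $R>0$ on $[\tau,T]$. Otherwise $R$ reaches zero strictly before $T$, almost surely, and the integrand tends to $0$. Dominated convergence proves the inequality.

If $\LL v=0$, take $X_0=0$. Then $X\equiv0$, hence $\sigma v=0$ and $v=0$.
\end{proof}

\begin{theorem}\label{thm:finite}
Under (A1), $J_0^*>-\infty$ if and only if $F$ has a positive zero. In that case $Q(0)=A_0$.
\end{theorem}

\begin{proof}
If $F$ has a positive zero, Lemma \ref{lem:lower} gives $Q(0)\ge A_0$. The upper bounds on $Q(0)$ take three steps.

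\paragraph{Step 1: Verification.}
Let $\tilde\pi\ge0$ be smooth, vanish on some interval $(0,y_1]$, and satisfy $\tilde\pi=O(1/y)$ and $y(\tilde\pi'+\tilde\pi)\le F(\tilde\pi)$. We claim that $Q(0)\le\Gamma(0,R_0)$ for $\Gamma=\Gamma[\tilde\pi]$.

Start from $X_0=1$ and use the feedback $\sigma v=a_\Gamma X\one_{\{y>y_1\}}$. Its gain is bounded on $[0,t]$ for each $t<T$, so $1-X_t\in\operatorname{Ran}\LL$. On $\{y\le y_1\}$ both $v$ and $\DD\Gamma$ vanish. Together with \eqref{ito} and \eqref{selfsim}, this shows that $\Gamma X^2$ is a supermartingale on $[0,T)$. Since $\inf\Gamma>0$, the family $(X_t)_{t<T}$ is bounded in $L^2$.

As $R_T>0$, the process $X_t$ has an almost sure limit $X_T$, and $\Gamma(t,R_t)\to1$. Hence $X_t\to X_T$ weakly in $L^2$, and $1-X_T\in\overline{\operatorname{Ran}\LL}$. Fatou's lemma gives $Q(0)\le\E X_T^2\le\Gamma(0,R_0)$.

\paragraph{Step 2: No positive zero.}
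Put $y_0=R_0^2/(2T)$. For every $\epsilon_0>0$ there is a smooth nondecreasing function $j$ that vanishes near $0$, equals $1$ on $[y_0,\infty)$, and satisfies $yj'\le\epsilon_0$.

If $F$ has no positive zero, then $\inf_{[0,\infty)}F>0$. Given $K>0$, the profile $\tilde\pi=Ke^{-y}j$ has $y(\tilde\pi'+\tilde\pi)\le K\epsilon_0$, so Step 1 applies for small $\epsilon_0$. Thus $Q(0)\le\exp(-K\int_{y_0}^\infty\frac{e^{-s}}{2s}ds)$ for all $K$, and $Q(0)=0$.

\paragraph{Step 3: A positive zero.}
By \eqref{Fid1}, $\kappa^2+\frac\eta2\pi^2\ge0$ for $\pi\in[0,p]$. So \eqref{Fid2} is at least $(1-r)^2\kappa^2$ for $r\in[0,1]$. Fix $r_0\in(0,1)$ and take $\tilde\pi=r_0j\pi$. If $p\epsilon_0\le(1-r_0)^2\kappa^2$, then
\[
y(\tilde\pi'+\tilde\pi)\le r_0jF(\pi)+p\epsilon_0\le F(\tilde\pi).
\]
Step 1 gives $Q(0)\le A_0^{r_0}$. Let $r_0\uparrow1$ and apply Lemma \ref{lem:reduction}.
\end{proof}

\subsection{The measure weighted by the optimal shortfall}

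For the rest of Sections 3 and 4, assume that $F$ has a positive zero. Before $\tau_0$ define
\[
d\chi=-a\chi\Big(\frac\kappa R\,dt+dW\Big),\quad\chi_0=1,\qquad
v^0=\frac{a\chi}\sigma,\qquad M=\frac{A\chi^2}{A_0},
\]
and set all three processes equal to zero from $\tau_0$ on. The process $v^0$ is the candidate optimal control, and it need not belong to $\Htwo$.

By \eqref{ito}, $dM/M=(\pi/R)\,d\beta-2a\,dW$. The integrands are bounded up to $\tau_\delta\wedge T$, so $\PP^*_\delta=M_{\tau_\delta\wedge T}\cdot\PP$ is a probability measure equivalent to $\PP$. By Girsanov's theorem, up to that time there are $\PP^*_\delta$-Brownian motions $W^*,\beta^*$ with
\begin{equation}\label{Rstar}
dW^*=dW+\Big(\frac\kappa R+a\Big)dt,\qquad dR=\frac{\frac12-F'(\pi)}R\,dt+d\beta^* .
\end{equation}
For a shortfall process $X$ with control $v$, put $N=X/\chi$. Since $d(1/\chi)=(a/\chi)\,dW^*$, the product rule gives a process $\zeta$ such that, before $\tau_0$,
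\begin{equation}\label{num}
dN=\zeta\,dW^*,\qquad v=\frac\chi\sigma(aN-\zeta).
\end{equation}
For stopping times $\tau\le\tau_\delta\wedge T$ we have $A_0\E^*_\delta N_\tau^2=\E[A_\tau X_\tau^2]\le\E X_T^2$. Hence $N$ is a square-integrable $\PP^*_\delta$-martingale up to $\tau_\delta\wedge T$.

Next let $\DD_\mu=\partial_t+\frac12\partial_x^2+\frac{\mu+1}{2x}\partial_x$ and
\[
g=(A/x^p)^\eta\asymp(x^2+\ell)^{-\eta p/2}.
\]
Then $xg_x/g=\eta(\pi-p)$, so the drift of $R$ in \eqref{Rstar} equals $\frac{\mu+1}{2x}+\frac{g_x}g$. By \eqref{Fid1},
\[
x^2\DD_\mu g/g=\eta y(\pi'+\pi)+\tfrac12\eta^2(\pi-p)^2+\tfrac\mu2\eta(\pi-p)=0 .
\]
Therefore
\begin{equation}\label{harm}
\DD_\mu\Theta=0\quad\Longrightarrow\quad \Theta/g\ \text{ has zero drift under \eqref{Rstar}.}
\end{equation}

\begin{lemma}\label{lem:hit}
The probability $\PP^*_\delta(\tau_\delta\le T/2)$ is at least $c\delta^\mu$ if $\mu>0$, and at least $c/\log(1/\delta)$ if $\mu=0$.
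\end{lemma}

\begin{proof}
For $t\le T/2$ let $\Theta(t,x)=\int_0^{T/2-t}s^{-1-\mu/2}e^{-x^2/(2s)}\,ds$. The integrand is the radial heat kernel in dimension $2+\mu$, so $\DD_\mu\Theta=0$ for $x>0$. The function $\Theta/g$ is bounded on $[0,T/2]\times[\delta,\infty)$, vanishes at $t=T/2$, and is positive at $(0,R_0)$. At $x=\delta$ it is at most $C\delta^{-\mu}$ if $\mu>0$, and at most $C\log(1/\delta)$ if $\mu=0$. Apply \eqref{harm} and stop at $\tau_\delta\wedge(T/2)$.
\end{proof}

The next lemma, proved in the appendix, is the source of the exponent $\alpha$. Its bounds are uniform up to the terminal time.

\begin{lemma}\label{lem:psi}
Let $\mu>0$. There is a continuous function $\Psi$ on $[0,T]\times(0,\infty)$, smooth for $t<T$, such that under \eqref{Rstar}
\[
\Psi\asymp(R^2A)^{-\alpha},\qquad d\Psi=-\Psi\frac\varpi R\,d\beta^*,\qquad c\le\varpi\le C .
\]
\end{lemma}

Let $\mu>0$. As $\Psi\gtrsim R^{-2\alpha}$ is a positive local martingale, $\PP^*_\delta(\tau_\delta\le T)\lesssim\delta^{2\alpha}$. Hence $\E[M_T;\tau_\delta>T]\to1$, and the nonnegative supermartingale $M$ is a martingale. The probability measure $\PP^*=M_T\cdot\PP$ agrees with $\PP^*_\delta$ on $\mathcal F_{\tau_\delta\wedge T}$ and satisfies $\PP^*(\tau_0>T)=1$.

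Under $\PP^*$, formulas \eqref{Rstar} and \eqref{num} hold on $[0,T]$, and $N$ is a square-integrable martingale. With the weight $\omega=1/(A\sigma^2)$,
\begin{equation}\label{bayes}
\E[X_T^2;\tau_0>T]=A_0\E^*N_T^2,\qquad
\E\int_0^{\tau_0\wedge T}v^2\,dt=A_0\E^*\int_0^T\omega(aN-\zeta)^2\,dt .
\end{equation}
Define
\[
H=\Psi^{1/\alpha},\qquad \bar H=e^{-t}(1+H),\qquad \Lambda=1+R^{-2},\qquad
T_\eps=\inf\{t:H_t\ge1/\eps\}\wedge T .
\]
We have $H\asymp1/(R^2A)\ge R^{-2}$, and $A\asymp1$ on $\{R\ge1\}$. It follows that
\begin{equation}\label{weights}
\omega\asymp\bar H,\qquad \omega a^2\lesssim\bar H\Lambda ,
\end{equation}
and that $R\ge c\sqrt\eps$ on $[0,T_\eps]$. For $j>0$ put
\[
I_j(\eps)=\eps^{\alpha-j}\ \text{ if }\alpha<j,\qquad
I_j(\eps)=\log(1/\eps)\ \text{ if }\alpha=j,\qquad
I_j(\eps)=1\ \text{ if }\alpha>j .
\]

\begin{lemma}\label{lem:occ}
Let $\alpha>0$.
\begin{enumerate}
\item[(i)] $\PP^*(T_\eps<T)\lesssim\eps^\alpha$, and $\E^*\int_0^{T_\eps}\bar H^j\Lambda\,dt\lesssim I_j(\eps)$ for $j=1,3$.
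\item[(ii)] If $\alpha>1$, then $d\bar H=-D\,dt+Z\,d\beta^*$ with $D\asymp\bar H\Lambda$ and $Z^2\lesssim\bar H^2\Lambda$. Consequently $\E^*_\tau\int_\tau^T\omega a^2\,dt\lesssim\bar H_\tau$ for all stopping times $\tau\le T$.
\item[(iii)] If $\alpha>1$ and $N_t=\int_0^t\zeta\,dW^*$, then
$\E^*\int_0^T\omega(aN-\zeta)^2\,dt\lesssim\E^*\int_0^T\bar H\zeta^2\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from $\E^*\Psi_{T_\eps}=\Psi_0$. For the second, note that $\bar H^j\Lambda\lesssim1+H^jR^{-2}$ and that the drift of $H^j$ is
\[
\frac{j(j-\alpha)}{2\alpha^2}\,\varpi^2H^jR^{-2}.
\]
If $j<\alpha$, this gives $\E^*\int_0^{T_\eps}H^jR^{-2}dt\lesssim H_0^j$. If $j>\alpha$, the same integral is at most $C\E^*H_{T_\eps}^j\le C\eps^{\alpha-j}\Psi_0$. If $j=\alpha$, use $\Psi\log\Psi$ instead. Its drift is $\frac12\varpi^2\Psi R^{-2}$, and its mean at $T_\eps$ is at most $\alpha\Psi_0\log(1/\eps)$.

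(ii) We have $D=e^{-t}\big(1+H+\frac{\alpha-1}{2\alpha^2}\varpi^2HR^{-2}\big)$ and $Z=-e^{-t}\varpi H/(\alpha R)$. Since $R^{-2}\lesssim H$, these satisfy the stated bounds. Positivity of $\bar H$ gives $\E^*_\tau\int_\tau^TD\,dt\le\bar H_\tau$. Now use \eqref{weights}.

(iii) By (ii) and Young's inequality, the drift of $\bar HN^2$ satisfies
\[
-DN^2+\bar H\zeta^2+2\varrho ZN\zeta\le-c\bar H\Lambda N^2+C\bar H\zeta^2 .
\]
The process $\bar HN^2$ is nonnegative and starts at zero. Localization and monotone convergence give $\E^*\int_0^T\bar H\Lambda N^2dt\lesssim\E^*\int_0^T\bar H\zeta^2dt$. Conclude by \eqref{weights}.
\end{proof}

\section{Regularization, attainment, and exact rates}

\subsection{Two conditional estimates}

The first estimate says that a shortfall held at low volatility cannot be removed cheaply.

\begin{lemma}\label{lem:energy}
Let $X$ be a shortfall process with control $v$, and let $\tau\le T$ be a stopping time. On $E=\{\tau\le T/2,\ R_\tau\le\delta\}$,
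\begin{equation}\label{energy}
\delta^pX_\tau^2\le C\big(\E_\tau X_T^2+\delta^q\|v\|_\tau^2\big).
\end{equation}
Moreover, for each $C'$ there is $c'>0$ such that, for small $\delta$,
\begin{equation}\label{energy2}
\|v\|_\tau\ge c'\delta^{-1}|X_\tau|\quad\text{on }E\cap\{\E_\tau X_T^2\le C'\delta^pX_\tau^2\}.
\end{equation}
\end{lemma}

\begin{proof}
Work on $E$, and let $\tau'=\inf\{t\ge\tau:R_t=2\delta\}\wedge(\tau+8\delta^2/n)$, which is less than $T$. Since $R_t^2-nt$ is a martingale, $\E_\tau(\tau'-\tau)\le4\delta^2/n$. So the event $E'=\{R_{\tau'}=2\delta\}$ has conditional probability at least $1/2$. On $E'$ we have $A_{\tau'}\gtrsim\delta^p$.

On $[\tau,\tau']$ we have $|B|\lesssim1$ and $\sigma\lesssim\delta$. The Cauchy--Schwarz inequality and It\^o's isometry give
\begin{equation}\label{short}
\E_\tau(X_{\tau'}-X_\tau)^2\lesssim\delta^2\|v\|_\tau^2 .
\end{equation}
Therefore
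\[
\tfrac12X_\tau^2\le2\E_\tau[X_{\tau'}^2\one_{E'}]+2\E_\tau(X_{\tau'}-X_\tau)^2
\lesssim\delta^{-p}\E_\tau[A_{\tau'}X_{\tau'}^2]+\delta^2\|v\|_\tau^2 ,
\]
and Lemma \ref{lem:lower} yields \eqref{energy}. For \eqref{energy2}, apply \eqref{energy} with $K\delta$ in place of $\delta$, where $K\ge1$ and $K^p\ge2CC'$.
\end{proof}

The second estimate is a matching upper bound. It is proved in the appendix by an explicit supersolution.

\begin{lemma}\label{lem:super}
Let $\alpha>0$. For every stopping time $\tau\le T$ and every $\xi\in L^2(\mathcal F_\tau)$ there is $v\in\Htwo$ such that
\[
\E_\tau\Big(\xi-\int_\tau^Tv\,dG\Big)^2+\eps\|v\|_\tau^2
\le C\Big[A_\tau+\Big(\frac\eps{T-\tau+\eps}\Big)^{p/q}\Big]\xi^2 .
\]
\end{lemma}

The same bound holds for the optimal control:
\begin{equation}\label{optcond}
\E_\tau(\chi^\eps_T)^2+\eps\|v^\eps\|_\tau^2
\le C\Big[A_\tau+\Big(\frac\eps{T-\tau+\eps}\Big)^{p/q}\Big](\chi^\eps_\tau)^2 .
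\end{equation}
Indeed, if \eqref{optcond} failed on an $\mathcal F_\tau$-event of positive probability, switching on that event to the control of Lemma \ref{lem:super} would give a cost below $Q(\eps)$.

\subsection{Unattained infimum}

\begin{theorem}\label{thm:low}
Assume (A1), that $F$ has a positive zero, and that $\alpha\le1$. Then $J_0$ has no minimizer in $\Htwo$. Moreover, as $\eps\downarrow0$:
\begin{enumerate}
\item[(i)] if $0<\alpha<1$, then $J^*_\eps-J^*_0\asymp\eps^\alpha$ and $\|u^\eps\|^2\asymp\eps^{\alpha-1}$;
\item[(ii)] if $\alpha=1$, then $J^*_\eps-J^*_0\asymp\eps\log(1/\eps)$ and $\|u^\eps\|^2\asymp\log(1/\eps)$;
\item[(iii)] if $\alpha=0$, then $J^*_\eps-J^*_0\gtrsim1/\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Delta(\eps)=Q(\eps)/A_0-1$. By Lemma \ref{lem:reduction} and Theorem \ref{thm:finite}, $J^*_\eps-J^*_0\asymp\Delta(\eps)$ and $\|u^\eps\|\asymp\|v^\eps\|$. The proof has four steps.

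\paragraph{Step 1: Upper bound for $\alpha>0$.}
Use $v^0$ up to $T_\eps$, where its feedback gain is bounded. On $\{T_\eps<T\}$ continue with the control of Lemma \ref{lem:super}.

At the switching time $R^2A\asymp\eps$. By \eqref{Asize}, either $R^2\ge\ell$ and $A\asymp1$, or $R^2<\ell$ and $A^{q/p}\asymp R^2A/\ell\asymp\eps/\ell$. In both cases the square bracket in Lemma \ref{lem:super} is at most $CA$. By Lemma \ref{lem:occ}(i),
\[
\Delta(\eps)\le\eps\,\E^*\int_0^{T_\eps}\omega a^2\,dt+C\,\PP^*(T_\eps<T)\lesssim\eps I_1(\eps).
\]

\paragraph{Step 2: Lower bound for $\alpha<1$.}
Let $\delta=\eps^{1/q}/K$, $\tau=\tau_\delta\wedge(T/2)$, $E=\{\tau_\delta\le T/2\}$ and $X=\chi^\eps$. Apply \eqref{energy} at the level $\eps^{1/q}$. If the constant $K$ is large, then on $E$
\[
\E_\tau X_T^2+\eps\|v^\eps\|_\tau^2\ge c\eps^{p/q}X_\tau^2\ge2A_\tau X_\tau^2 .
\]
Off $E$ use Lemma \ref{lem:lower}. With $N=X/\chi$ this gives $Q(\eps)\ge A_0\E^*_\delta[N_\tau^2(1+\one_E)]$. Since $\E^*_\delta N_\tau=1$,
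\[
\Delta(\eps)\ge\E^*_\delta\big[(N_\tau-1)^2+N_\tau^2\one_E\big]\ge\tfrac12\PP^*_\delta(E).
\]
Lemma \ref{lem:hit} now gives the lower bounds for $J^*_\eps-J^*_0$ in (i) and (iii).

\paragraph{Step 3: Lower bound for $\alpha=1$.}
Keep $N=\chi^\eps/\chi=1+\int\zeta\,dW^*$. By \eqref{bayes},
\begin{equation}\label{gap}
\Delta(\eps)\ge\E^*\int_0^T\big[\zeta^2+\eps\omega(aN-\zeta)^2\big]dt .
\end{equation}
Doob's inequality and Step 1 give $\PP^*(\inf_tN_t\le\frac12)\le4\Delta(\eps)\lesssim\eps\log(1/\eps)$.

Now take $\delta=\eps^{1/(2q+4)}$ and $\tau=\tau_\delta\wedge(T/2)$. On $[0,\tau]$ we have $\eps\omega\le1$ and $\omega a^2\lesssim\eps^{-1/2}$. There the integrand in \eqref{gap} is at least $\frac12\eps\omega a^2N^2$, so
\[
\Delta(\eps)\ge\frac\eps8\Big(\E^*\int_0^\tau\omega a^2\,dt-C\sqrt\eps\log(1/\eps)\Big).
\]
We have $\kappa+\varrho p\ne0$, because otherwise $p=2-n$ and $\mu=p$, which forces $\alpha<1$. Since $\pi(y)\to p$ as $y\to0$, and $\Psi=H$, it follows that $\omega a^2\ge c\Psi R^{-2}-C$ on $[0,T/2]$. It\^o's formula gives
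\[
\E^*\int_0^\tau\Psi R^{-2}\,dt\ge c\,\E^*[\Psi_\tau\log\Psi_\tau]-C .
\]
On $\{\tau_\delta\le T/2\}$ we have $\Psi_\tau\asymp\delta^{-\mu}$, and $\Psi\log\Psi\ge-1$ everywhere. By Lemma \ref{lem:hit} the right-hand side is at least $c\log(1/\delta)-C$. Hence $\Delta(\eps)\gtrsim\eps\log(1/\eps)$.

\paragraph{Step 4: Norms and non-attainment.}
The definition of $Q$ gives, for $K>1$,
\[
\frac{Q(K\eps)-Q(\eps)}{K\eps}\le\|v^\eps\|^2\le\frac{Q(\eps)-Q(0)}\eps .
\]
For $0<\alpha\le1$ we have shown $\Delta(\eps)\asymp\eps I_1(\eps)$. A large fixed $K$ therefore yields $\|v^\eps\|^2\asymp I_1(\eps)$. Finally, a minimizer of $J_0$ would give $J^*_\eps-J^*_0=O(\eps)$, which contradicts the lower bound in each of the three cases.
\end{proof}

\begin{remark}\rm
The obstruction applies to every approximation scheme. For $0<\alpha<1$, each $u\in\Htwo$ satisfies $J_0(u)-J_0^*\ge c\eps^\alpha-\frac\eps2\|u\|^2$. Optimizing over $\eps$ shows that, for large $K$, every portfolio with $\|u\|\le K$ loses at least $cK^{-2\alpha/(1-\alpha)}$.
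\end{remark}

\subsection{Attained infimum}

The iterated Tikhonov portfolios are defined by $u^{\eps,0}=0$ and
\[
u^{\eps,j}=\arg\min_{u\in\Htwo}\Big\{J_0(u)+\frac\eps2\|u-u^{\eps,j-1}\|^2\Big\},\qquad j\ge1 .
\]
Thus $u^{\eps,1}=u^\eps$.

\begin{theorem}\label{thm:high}
Assume (A1), that $F$ has a positive zero, and that $\alpha>1$. Then:
\begin{enumerate}
\item[(i)] $u^\dagger=v^0/A_0$ belongs to $\Htwo$ and is the unique minimizer of $J_0$;
\item[(ii)] $\|u^\eps-u^\dagger\|^2\asymp\eps^2I_3(\eps)$ as $\eps\downarrow0$, that is, \eqref{rates} holds;
\item[(iii)] for every $j\ge1$ there is $c_j>0$ such that $\|u^{\eps,j}-u^\dagger\|\ge c_j\,\eps^{(\alpha-1)/2}$ for all small $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1 proves (i). Steps 2 and 3 prove the upper bound, and Steps 4--6 prove the lower bounds.

\paragraph{Step 1: The optimizer.}
By Lemma \ref{lem:occ}(ii), $\|v^0\|^2=A_0\E^*\int_0^T\omega a^2dt<\infty$. The continuous process $X=1-\int v^0dG$ equals $\chi$ before $\tau_0$ and is constant afterwards. Since $H$ is a $\PP^*$-supermartingale,
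\[
\E[X_{\tau_\delta}^2;\tau_\delta<T]=A_0\E^*[A_{\tau_\delta}^{-1};\tau_\delta<T]\lesssim\delta^2\,\E^*H_{\tau_\delta\wedge T}\lesssim\delta^2 .
\]
By Fatou's lemma $X_{\tau_0}=0$ on $\{\tau_0<T\}$, so $X=\chi$ on $[0,T]$. Hence $\E(1-\LL v^0)^2=A_0\E M_T=Q(0)$. Lemmas \ref{lem:reduction} and \ref{lem:lower} give (i).

\paragraph{Step 2: A source representation for the stopped optimizer.}
We construct $w\in\Htwo$ with
\begin{equation}\label{source}
v^0\one_{[0,T_\eps]}=\LL^*\LL w,\qquad\|w\|^2\lesssim I_3(\eps).
\end{equation}
The variable $\Xi=\int_0^{T_\eps}\omega a^2dt$ is bounded. The $\PP^*$-martingale $Y_t=\E^*_t\Xi=\E_t[M_T\Xi]/M_t$ is continuous, and it is constant after $T_\eps$. Define $\varphi$ by $d\langle Y,W^*\rangle=\varphi\,dt$, so that $\varphi^2dt\le d\langle Y\rangle$. For $t\le T_\eps$ let $\Phi_t=Y_t-\int_0^t\omega a^2ds$. Then $\Phi_{T_\eps}=0$, and $0\le\Phi\lesssim\bar H$ by Lemma \ref{lem:occ}(ii).

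Apply It\^o's formula to the bounded process $\bar H\Phi^2$ on $[0,T_\eps]$. This gives
\[
\E^*\int_0^{T_\eps}\bar H\,d\langle Y\rangle
\le\E^*\int_0^{T_\eps}\big(D\Phi^2+2\bar H\Phi\,\omega a^2\big)dt
+2\E^*\int_0^{T_\eps}\Phi\,|d\langle\bar H,Y\rangle| .
\]
By the Kunita--Watanabe inequality, $2\Phi|d\langle\bar H,Y\rangle|\le\frac12\bar H\,d\langle Y\rangle+C\Phi^2\bar H\Lambda\,dt$. Hence
\begin{equation}\label{phi}
\E^*\int_0^{T_\eps}\bar H\varphi^2\,dt\lesssim\E^*\int_0^{T_\eps}\bar H^3\Lambda\,dt\lesssim I_3(\eps).
\end{equation}
Put
\[
\hat\zeta=(\varphi-\omega a)\one_{[0,T_\eps]},\qquad \hat N_t=\int_0^t\hat\zeta\,dW^*,\qquad
w=\frac\chi\sigma(a\hat N-\hat\zeta)\one_{[0,\tau_0)} .
\]
These processes are defined $\PP$-almost everywhere, because $\PP$ and $\PP^*$ are equivalent on $\mathcal F_{T_\eps}$. By Lemma \ref{lem:occ}(iii), \eqref{weights} and \eqref{phi},
\[
\|w\|^2=A_0\E^*\int_0^T\omega(a\hat N-\hat\zeta)^2dt\lesssim\E^*\int_0^{T_\eps}\big(\bar H\varphi^2+\bar H^3\Lambda\big)dt\lesssim I_3(\eps).
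\]
As in \eqref{num}, $d(\chi\hat N)=-w\,dG$ before $\tau_0$. Moreover $\hat N$ is constant after $T_\eps$, and $\chi$ is continuous by Step 1. So $\LL w=-\chi_T\hat N_T$.

Now take any $v\in\Htwo$, and let $N,\zeta$ correspond to $X=-\int v\,dG$ as in \eqref{num}. Since $N$ is a martingale starting at zero,
\[
\E^*\int_0^{T_\eps}\omega a^2N\,dt=\E^*[\Xi N_T]=\E^*\int_0^{T_\eps}\varphi\zeta\,dt .
\]
Consequently
\begin{align*}
\langle v^0\one_{[0,T_\eps]},v\rangle
&=A_0\E^*\int_0^{T_\eps}\omega a(aN-\zeta)\,dt
=A_0\E^*\int_0^T\hat\zeta\zeta\,dt\\
&=A_0\E^*[\hat N_TN_T]=\E[\LL w\,\LL v].
\end{align*}
This proves \eqref{source}.

\paragraph{Step 3: The upper bound.}
By Lemma \ref{lem:occ}(i) and (ii),
\[
\|v^0\one_{(T_\eps,T]}\|^2\lesssim\E^*[\bar H_{T_\eps};T_\eps<T]\lesssim\eps^{\alpha-1}\le\eps^2I_3(\eps).
\]
Optimality of $v^0$ gives $\LL^*\LL v^0=\LL^*1$, and so $v^0-v^\eps=\eps(\LL^*\LL+\eps)^{-1}v^0$. By \eqref{source},
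\[
\|v^0-v^\eps\|\le\|v^0\one_{(T_\eps,T]}\|+\eps\|w\|\lesssim\eps\sqrt{I_3(\eps)} .
\]
Since $u^\eps=v^\eps/Q(\eps)$ and $0\le Q(\eps)-A_0\le\eps\|v^0\|^2$, the same bound holds for $\|u^\eps-u^\dagger\|$.

\paragraph{Step 4: Separated penalties do not cancel.}
Let $\delta=\eps^{1/q}$, $\tau=\tau_\delta\wedge T$ and $E=\{\tau_\delta\le T/2\}$. We construct constants $1=K_0<K_1<\cdots$ and $\gamma_j>0$ with the following property. Put $\eps_i=K_i^q\eps$. For arbitrary real numbers $l_1,l_2,\dots$ define
\[
(X^0,v_0)=(\chi,v^0),\qquad (X^i,v_i)=l_i\,(\chi^{\eps_i},v^{\eps_i}),\quad i\ge1 .
\]
Then, for each $j$ and all small $\eps$, uniformly in the $l_i$,
\begin{equation}\label{indep}
\Big\|\sum_{i=0}^jv_i\Big\|_\tau\ge\frac{\gamma_j}\delta\sum_{i=0}^j|X^i_\tau|\qquad\text{on }E .
\end{equation}
By $\E_\tau\chi_T^2=A_\tau\chi_\tau^2$ and \eqref{optcond}, there is $C_1$, independent of the $K_i$, such that on $E$
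\begin{equation}\label{each}
\E_\tau(X^i_T)^2\le C_1(K_i\delta)^p(X^i_\tau)^2\quad(i\ge0),\qquad
\|v_i\|_\tau\le\frac{C_1|X^i_\tau|}{K_i\delta}\quad(i\ge1).
\end{equation}
For $j=0$, \eqref{indep} follows from \eqref{each} and \eqref{energy2}. Suppose that it holds for $j-1$. Choose $K_j>\max(K_{j-1},4C_1/\gamma_{j-1})$, and put $\Sigma=\sum_{i<j}|X^i_\tau|$. We split $E$ into two $\mathcal F_\tau$-measurable parts.
\begin{itemize}
\item Where $|X^j_\tau|\le2\Sigma$, the new control is too small to cancel the others. The triangle inequality bounds the left side of \eqref{indep} from below by
\[
\Big(\gamma_{j-1}-\frac{2C_1}{K_j}\Big)\frac\Sigma\delta\ge\frac{\gamma_{j-1}}{6\delta}\big(\Sigma+|X^j_\tau|\big).
\]
\item Where $|X^j_\tau|>2\Sigma$, the total shortfall $X=\sum_{i\le j}X^i$ satisfies $|X_\tau|\ge\frac13(\Sigma+|X^j_\tau|)$. By \eqref{each} and Minkowski's inequality, $\E_\tau X_T^2\le9C_1K_j^p\delta^pX_\tau^2$. So \eqref{energy2} applies to $X$.
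\end{itemize}
This proves \eqref{indep} for $j$.

Keep only the term $i=0$ on the right of \eqref{indep}, square, and take expectations. Since $A_\tau\lesssim\delta^p$ on $E$, Lemma \ref{lem:hit} gives
\begin{equation}\label{span}
\Big\|v^0+\sum_{i=1}^jl_iv^{\eps_i}\Big\|^2\ge\frac{\gamma_j^2}{\delta^2}\E[\chi_\tau^2;E]
\ge c\gamma_j^2\delta^{-q}\,\PP^*(E)\ge c\gamma_j^2\,\eps^{\alpha-1}.
\end{equation}

\paragraph{Step 5: Iterated regularization.}
Let $P_0\xi=\xi-\E\xi$ and $\mathcal T=\LL^*P_0\LL$. Then
\[
J_0(u)=J_0^*+\tfrac12\langle\mathcal T(u-u^\dagger),u-u^\dagger\rangle,
\qquad u^\dagger-u^{\eps,j}=\eps^j(\mathcal T+\eps)^{-j}u^\dagger .
\]
By partial fractions, $\prod_{i=1}^j\frac{\eps_i}{s+\eps_i}=\sum_{i=1}^jd_i\frac{\eps_i}{s+\eps_i}$, and setting $s=0$ shows that $\sum d_i=1$. Hence
\[
\prod_{i=1}^j\eps_i(\mathcal T+\eps_i)^{-1}u^\dagger
=u^\dagger-\sum_{i=1}^jd_iu^{\eps_i}
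=\frac1{A_0}\Big(v^0-\sum_{i=1}^j\frac{A_0d_i}{Q(\eps_i)}v^{\eps_i}\Big).
\]
For $s\ge0$ we have $\frac{\eps_i}{s+\eps_i}\le K_i^q\frac\eps{s+\eps}$. By the spectral theorem, the norm of the left side is at most $\|u^\dagger-u^{\eps,j}\|\prod_iK_i^q$. Now \eqref{span} proves (iii).

\paragraph{Step 6: The lower bound in (ii).}
For $\alpha<3$ this is (iii) with $j=1$. For $\alpha>3$ it follows from $\|u^\eps-u^\dagger\|\ge\eps\|u^\dagger\|/(\|\mathcal T\|+\eps)$, where $u^\dagger\ne0$ because $A_0<1$.

Let $\alpha=3$, and let $\mathfrak m$ be the spectral measure of $\mathcal T$ at $u^\dagger$. Part (iii) with $j=2$ says that
\[
\int\frac{t^4}{(s+t)^4}\,\mathfrak m(ds)\ge ct^2,\qquad 0<t\le t_0 .
\]
Divide by $t^3$ and integrate over $t\in[\eps,t_0]$. Since $\int_\eps^\infty t(s+t)^{-4}dt\le(s+\eps)^{-2}$, we obtain
\[
\|u^\eps-u^\dagger\|^2=\eps^2\int\frac{\mathfrak m(ds)}{(s+\eps)^2}\ge c\,\eps^2\log(t_0/\eps).
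\]
\end{proof}

\begin{remark}\rm
The sufficient condition for existence in \cite[Section 4.2]{ZhangLi} requires $P_0\LL$ to have closed range. It fails whenever $F$ has a positive zero. Indeed, $P_0\LL$ is injective, since $\ker\LL=\{0\}$ and $Q(0)>0$. On the other hand, take $\tau=\tau_\delta\wedge T$ in the proof of Lemma \ref{lem:energy}. By \eqref{short}, the nonzero control $v=\one_E\one_{(\tau,\tau']}$ has $\|\LL v\|_{L^2}\lesssim\delta\|v\|$. So $P_0\LL$ is not bounded below.
\end{remark}

\begin{remark}\rm
Suppose that two identical copies of the asset are traded, as in \cite[Section 5]{ZhangLi}. The regularized portfolio splits its aggregate position equally, and the aggregate solves the one-asset problem with $\eps/2$ in place of $\eps$. Hence the solution set is nonempty exactly when $\alpha>1$, and \eqref{rates} is the rate of convergence to its minimum-norm element.
\end{remark}

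\section{Heston model and a simple zero of the volatility}\label{sec:heston}

\subsection{The Heston model with constant excess return}

Consider
\[
\frac{dS_t}{S_t}=b\,dt+\sqrt{V_t}\,dW_t,\qquad
dV_t=k(\bar v-V_t)\,dt+\xi\sqrt{V_t}\,d\beta_t,\qquad d\langle W,\beta\rangle=\varrho\,dt,
\]
with $k,\bar v,\xi,V_0>0$ and $b\ne0$. To obtain bounded coefficients, fix any $\bar\sigma>0$ and let the traded asset be the stock, diluted with cash whenever its volatility exceeds $\bar\sigma$:
\begin{equation}\label{cap}
\sigma_t=\sqrt{V_t}\wedge\bar\sigma,\qquad B_t=b\,\sigma_t/\sqrt{V_t}.
\end{equation}
The cap does not change the market price of risk.

\begin{corollary}\label{cor:heston}
In the market \eqref{cap}, the finiteness criterion, the existence criterion and the rates of Theorems \ref{thm:finite}, \ref{thm:low} and \ref{thm:high} hold with
\[
n=4k\bar v/\xi^2,\qquad\kappa=2b/\xi .
\]
If $\varrho=0$, the value is finite, and it is attained in $\Htwo$ if and only if $k\bar v+b^2>\xi^2$. Every $\alpha>0$ occurs with $\varrho=0$ and $2k\bar v\ge\xi^2$.
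\end{corollary}

\begin{proof}
Use the deterministic clock $s=(e^{kt}-1)/k$, and put
\[
R_s=\frac2\xi e^{kt/2}\sqrt{V_t},\qquad d\tilde W_s=e^{kt/2}dW_t,\qquad d\tilde\beta_s=e^{kt/2}d\beta_t,\qquad\tilde u_s=e^{-kt/2}u_t .
\]
Then $d(R_s^2)=n\,ds+2R_s\,d\tilde\beta_s$ and $\int\tilde u^2ds=\int u^2dt$. Also $u_t\,dG_t=\tilde u_s\sigma_t(\kappa R_s^{-1}ds+d\tilde W_s)$, and $\sigma_t\asymp R_s\wedge1$. So the problem is isometric to one that satisfies (A1).

Let $\varrho=0$. Then $F$ is strictly concave and has exactly one positive zero, and $\mu=n-2+2p$. So $\alpha>1$ means $p>4-n$. This is automatic for $n\ge4$. For $n<4$ it is equivalent to $F(4-n)=\kappa^2+n-4>0$. In both cases the condition reads $n+\kappa^2>4$, that is, $k\bar v+b^2>\xi^2$.

Finally, $\alpha$ is continuous on $\{n\ge2,\ \kappa>0\}$. It tends to $0$ when $n=2$ and $\kappa\downarrow0$, and to $\infty$ when $\kappa$ is fixed and $n\to\infty$.
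\end{proof}

\subsection{Numerical illustration}

Table \ref{tab} evaluates \eqref{alpha} for five values of $\xi$. All rows satisfy the Feller condition, so the variance never reaches zero. The exponents do not depend on $T$, $V_0$, $\lambda$ or $\bar\sigma$.

\begin{table}[ht]
\centering
\caption{Exponents, rounded, for $k=2$, $\bar v=0.04$, $b=0.08$ and $\varrho=-0.7$.}\label{tab}
\begin{tabular}{@{}cccccl@{}}
\toprule
$\xi$&$n$&$p$&$\mu$&$\alpha$&Behavior as $\eps\downarrow0$\\
\midrule
0.20&8.000&0.155&8.246&3.826&$\|u^\eps-u^\dagger\|\asymp\eps$\\
0.25&5.120&0.167&4.919&2.270&$\|u^\eps-u^\dagger\|\asymp\eps^{0.635}$\\
0.30&3.556&0.186&3.056&1.398&$\|u^\eps-u^\dagger\|\asymp\eps^{0.199}$\\
0.35&2.612&0.220&1.901&0.856&no optimizer, $\|u^\eps\|\asymp\eps^{-0.072}$\\
0.40&2.000&0.284&1.131&0.495&no optimizer, $\|u^\eps\|\asymp\eps^{-0.252}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Analytic coefficients}

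The same regimes occur with one Brownian motion and bounded real-analytic coefficients.

\begin{example}\rm
Let $Y_t=1+W_t$, $\sigma_t=\tanh Y_t$ and $B_t=\kappa\tanh(Y_t)/Y_t$, with $\kappa\ne0$. Put $R=|Y|$ and $\beta=\int\operatorname{sgn}(Y)\,dW$. Then $\sigma\,dW=\tanh(R)\,d\beta$, so (A1) holds with $n=\varrho=1$ and with $\beta$ driving the asset.

Here $F(\pi)=\frac12\pi^2+(2\kappa+\frac12)\pi+\kappa^2$. The value is therefore finite if and only if $\kappa\le-(2+\sqrt2)/4$. In that range
\[
\mu=\sqrt{1+8\kappa+8\kappa^2},\qquad p=-\tfrac12(1+4\kappa+\mu).
\]
The condition $\alpha>1$ becomes $3\mu>3-4\kappa$, so an optimizer exists if and only if $\kappa<-12/7$. The condition $\alpha>3$ becomes $5\mu>9-12\kappa$, so the error is $O(\eps)$ if and only if $\kappa<-(26+5\sqrt{29})/7$.
\end{example}

\section{Conclusion}

For unconstrained markets with Bessel-type volatility and finite value, the single exponent $\alpha$ decides how far the vanishing-regularization theorem of \cite{ZhangLi} can be strengthened. Its existence hypothesis holds exactly for $\alpha>1$. Strong convergence then takes place at the rate \eqref{rates} and no faster, and for $\alpha<3$ a fixed number of iterations does not improve the order. Since $\alpha$ takes every positive value in capped Heston models under the Feller condition, that class admits neither a general existence theorem nor a common algebraic rate.

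\section{Appendix}

\subsection{Proof of Lemma \ref{lem:profile}}

\begin{proof}
For $j\ge1$ let $\pi_j$ solve the equation on $y\ge1/j$ with $\pi_j(1/j)=p$. The derivative is negative at the level $p$ and positive at the level $0$. So $\pi_j$ is global and stays in $(0,p]$. Consequently
\[
0\le(e^y\pi_j)'=e^yF(\pi_j)/y\le Ce^y/y .
\]
The first inequality gives $\pi_j\ge pe^{-y}$. The second, integrated from $1$, gives $\pi_j\le C/y$ for $y\ge1$. Solutions do not cross, so $\pi_{j+1}\le\pi_j$. The decreasing limit solves the equation in integral form on $(0,\infty)$ and satisfies the stated bounds.
\end{proof}

\subsection{Proof of Lemma \ref{lem:psi}}

We use the following facts about Kummer's functions, for $\mathsf a>0$ and $\mathsf b>1$ \cite[Sections 13.2--13.4]{DLMF}. Both $\mathsf M(\mathsf a,\mathsf b,y)$ and $\mathsf U(\mathsf a,\mathsf b,y)$ are positive solutions of $yf''+(\mathsf b-y)f'-\mathsf af=0$ on $(0,\infty)$, and
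\begin{align*}
\big(e^{-y}\mathsf M(\mathsf a,\mathsf b,y)\big)'&=-\tfrac{\mathsf b-\mathsf a}{\mathsf b}e^{-y}\mathsf M(\mathsf a,\mathsf b+1,y),\\
\big(e^{-y}\mathsf U(\mathsf a,\mathsf b,y)\big)'&=-e^{-y}\mathsf U(\mathsf a,\mathsf b+1,y).
\end{align*}
With $\mathsf\Gamma$ denoting Euler's function, we have $\mathsf M\to1$ and $\mathsf U\sim\frac{\mathsf\Gamma(\mathsf b-1)}{\mathsf\Gamma(\mathsf a)}y^{1-\mathsf b}$ as $y\to0$. As $y\to\infty$, we have $\mathsf M\sim\frac{\mathsf\Gamma(\mathsf b)}{\mathsf\Gamma(\mathsf a)}e^yy^{\mathsf a-\mathsf b}$ and $\mathsf U\sim y^{-\mathsf a}$.

\medskip
\begin{proof}
There are two steps.

\paragraph{Step 1: Construction and size.}
Put $\gamma=\alpha+\eta p/2$, $\mathsf b=1+\mu/2$ and $\mathsf a=\mathsf b-\gamma$. By \eqref{Fid1}, $\mu>\eta p$. As $\eta\le1$,
\[
2\mathsf a=2+p(\alpha-\eta)>2-2\eta p/q>0 .
\]
The function $\vartheta=e^{-y}(\mathsf M+\mathsf U)(\mathsf a,\mathsf b,y)$ solves $y\vartheta''+(\mathsf b+y)\vartheta'+\gamma\vartheta=0$. This equation says that $\DD_\mu(\ell^{-\gamma}\vartheta(y))=0$. By \eqref{harm},
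\[
\Psi=\ell^{-\gamma}\vartheta(y)/g
\]
has zero drift.

For $y\le1$ we have $\vartheta\asymp y^{-\mu/2}$ and $g\asymp\ell^{-\eta p/2}$, so $\Psi\asymp\ell^{-\alpha}y^{-\mu/2}\asymp(x^2A)^{-\alpha}$. For $y\ge1$ we have $\vartheta\asymp y^{-\gamma}$ and $g\asymp x^{-\eta p}$, so $\Psi\asymp x^{-2\alpha}\asymp(x^2A)^{-\alpha}$. Since $y^\gamma\vartheta(y)$ has a limit at infinity, $\Psi$ extends continuously to $t=T$.

\paragraph{Step 2: The volatility of $\Psi$.}
The function
\[
\varpi=-x\Psi_x/\Psi=-2y\vartheta'/\vartheta+\eta(\pi-p)
\]
depends on $y$ only. By the facts quoted above, it tends to $\mu$ at $0$ and to $2\gamma-\eta p=2\alpha$ at infinity. Now $\Psi$ is $\ell^{-\alpha}$ times a function of $y$, so the vanishing of its drift under \eqref{Rstar} reads
\[
y\varpi'=y(2\alpha-\varpi)+\tfrac12\varpi^2+F'(\pi)\varpi .
\]
At a first zero of $\varpi$ this would give $\varpi'=2\alpha>0$, which is impossible. Thus $\varpi$ is positive and continuous, with positive finite limits at both ends.
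\end{proof}

\subsection{Proof of Lemma \ref{lem:super}}

\begin{proof}
The supersolution is a smoothed maximum of $A$ and a time-dependent floor.

\paragraph{Step 1: Construction.}
Put $m=\min(\kappa^2,p\mu/2)>0$ and $\iota=\min(1,m/p^2)$. Define
\[
r(z)=1-\frac1{\cosh(\iota z^+)},\qquad \mathcal H(z)=\int_0^zr(z')\,dz' .
\]
Then $r$ is of class $C^1$, and
\[
0\le r'\le\iota(1-r),\qquad e^{-\iota z^+}\le1-r\le2e^{-\iota z^+},\qquad z^+-2/\iota\le\mathcal H\le z^+ .
\]
Let $s=K\eps$, where $K\ge1$ is fixed in Step 3, and set
\[
h(t)=\Big(\frac{2s}{\ell+s}\Big)^{p/q},\qquad \Gamma=h\exp\mathcal H\big(\log(A/h)\big).
\]
Then $e^{-2/\iota}\max(A,h)\le\Gamma\le\max(A,h)\le2$. Moreover $\Gamma=h$ on $\{A\le h\}$. This set contains $\{\ell\le s\}$ and a neighborhood of $\{x=0\}$. So \eqref{ito} applies to $\Gamma$ on all of $[0,T]$, and $\Gamma(T,\cdot)\ge1$. Below, $r$ and $r'$ are evaluated at $\log(A/h)$. Then $x\Gamma_x/\Gamma=r\pi$, and $\kappa_\Gamma:=xa_\Gamma=\kappa+\varrho r\pi$ is bounded.

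Start from $X_\tau=\xi$ and use the feedback
\[
v=\frac{\sigma a_\Gamma\Gamma}{\sigma^2\Gamma+\eps}\,X .
\]
Its gain is bounded for fixed $\eps$, so $v\in\Htwo$. By \eqref{ito}, the drift of $\Gamma X^2$ plus $\eps v^2$ equals
\begin{equation}\label{superdrift}
\Gamma X^2\Big[\frac{\DD\Gamma}\Gamma-\frac{\kappa_\Gamma^2}{x^2+\eps x^2/(\sigma^2\Gamma)}\Big]\le\Gamma X^2(\mathcal R+C),
\qquad\mathcal R:=\frac{\DD\Gamma}\Gamma-\frac{\kappa_\Gamma^2}{x^2+C_0\eps/\Gamma}.
\end{equation}
Here $C_0$ bounds $x^2/\sigma^2$ on $\{x\le1\}$, and the constant $C$ accounts for $\{x>1\}$.

\paragraph{Step 2: The margin without the penalty.}
From $\DD A=a^2A$ we get $x^2\DD\log A=(\kappa+\varrho\pi)^2-\pi^2/2$. The chain rule then gives
\[
\frac{\DD\Gamma}\Gamma-\frac{\kappa_\Gamma^2}{x^2}
=(1-r)\frac{\dot h}h+\frac1{x^2}\Big[\tfrac12r'\pi^2-(1-r)\big(\kappa^2+\tfrac\eta2r\pi^2\big)\Big].
\]
By \eqref{Fid1}, $\kappa^2+\frac\eta2r\pi^2\ge m$. Also $r'\pi^2\le m(1-r)$ and $\dot h/h\le1/(\ell+s)$. Hence
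\begin{equation}\label{margin}
\frac{\DD\Gamma}\Gamma-\frac{\kappa_\Gamma^2}{x^2}\le(1-r)\Big[\frac1{\ell+s}-\frac m{2x^2}\Big].
\end{equation}

\paragraph{Step 3: Absorbing the penalty.}
We claim that, for $K$ large,
\begin{equation}\label{Rbound}
\mathcal R\le(1-r)\Big[\frac1{\ell+s}-\frac{m/4}{x^2+C_0\eps/h}\Big].
\end{equation}
On $\{A\le h\}$ this is immediate, because $r=0$, $\Gamma=h$ and $\kappa_\Gamma=\kappa$ there.

On $\{A>h\}$ we have $\ell>s$. By \eqref{Asize}, $h\lesssim(x^2/\ell)^{p/2}$, so $x^2h\gtrsim\ell h^{q/p}\ge s$. Also $h/A\le1-r$, since $\iota\le1$. Therefore
\[
\frac{\kappa_\Gamma^2}{x^2}-\frac{\kappa_\Gamma^2}{x^2+C_0\eps/\Gamma}
\le\frac{C\eps}{x^4A}\le\frac C{Kx^2}\cdot\frac hA\le\frac{C(1-r)}{Kx^2},
\]
with $C$ independent of $K$. Choose $K\ge4C/m$ and add this to \eqref{margin}. This proves \eqref{Rbound}.

\paragraph{Step 4: Absorbing the time derivative.}
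Suppose that the square bracket in \eqref{Rbound} is positive. Then $x^2\ge\frac m8(\ell+s)$ or $C_0\eps/h\ge\frac m8(\ell+s)$. In the first case $A\ge c$, so $1-r\le2(h/A)^\iota\lesssim h^\iota$. In the second case $h\lesssim\eps/(\ell+s)\le h^{q/p}$, so $h\ge c$ and again $1-r\lesssim h^\iota$. It follows that, everywhere,
\[
\mathcal R+C\le f(t):=C+\frac{Ch^\iota}{\ell+s},\qquad
\int_0^Tf\,dt\le CT+C\int_0^\infty\Big(\frac{2s}{\ell+s}\Big)^{\iota p/q}\frac{d\ell}{\ell+s}.
\]
The last integral is finite and does not depend on $s$.

Put $e_t=\exp(-\int_0^tf)\asymp1$. By \eqref{superdrift}, the process $e_t\Gamma_tX_t^2+\eps\int_\tau^te_{t'}v_{t'}^2\,dt'$ is a nonnegative local supermartingale on $[\tau,T]$. Hence
\[
\E_\tau X_T^2+\eps\|v\|_\tau^2\lesssim\Gamma_\tau\xi^2\le\big(A_\tau+h(\tau)\big)\xi^2 .
\]
Since $K$ is fixed, $h(\tau)\lesssim(\eps/(T-\tau+\eps))^{p/q}$, and the lemma follows.
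\end{proof}

\end{document}
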